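# The cost of converging only to global minimizers in derivative-free constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given overestimates of the Lipschitz constants, the two-level DIRECT-type algorithm of Di Pillo, Liuzzi, Lucidi, Piccialli and Rinaldi is *localizing*: its trial points accumulate only at global minimizers. We determine what this property costs. We consider problems on $[0,1]^n$ with a known Lipschitz bound and an unknown exact penalty parameter $\sigma\ge1$, and count the evaluations needed, in the worst case, to come within a small distance $\rho$ of a global minimizer. Grid search needs order $\rho^{-n}$, whereas the two-level algorithm needs order $(\sigma/\rho)^n$. We prove that every localizing algorithm, even a randomized one, needs order $\rho^{-n}+\sigma^n$, with constants depending on the algorithm, and we attain this order.

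We then require localization only on problems whose optimal value is stable under continuous perturbations of the constraints, with $1\le m\le n$ equalities. If each constraint is observed, the term in $\sigma$ disappears. If only the norm of the violation is observed, the optimal order is $\rho^{-n}+\sigma^d$, where $d$ is the largest $j\le n$ such that some map $S^{j-1}\to S^{m-1}$ is not null-homotopic. Thus $d$ equals $1$, $2$ and $n$ for one, two and three equality constraints.

**Keywords.** Global Optimization, Derivative-Free Optimization, DIRECT-type Algorithm, Lower Bounds, Homotopy Groups of Spheres

## 1 Introduction

We consider the global solution of the problem

$$\min\{f(x):\ g(x)\le0,\ h(x)=0,\ x\in\mathcal D\},\qquad \mathcal D=[0,1]^n, \tag{1}$$

where $f:\mathcal D\to\mathbb R$ and $\varphi=(g,h):\mathcal D\to\mathbb R^p\times\mathbb R^m$ are 1-Lipschitz and are accessible only through evaluations. We assume $0\le m\le n$ and $p+m\ge1$. Infeasibility is measured by

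$$w(x)=\big\|\big(\max\{0,g(x)\},\,h(x)\big)\big\|.$$

Di Pillo, Liuzzi, Lucidi, Piccialli and Rinaldi [2] extended the DIRECT algorithm [8] to (1) by selecting boxes first according to $w$ and then according to $f$. Two of their results are our starting point. With overestimates of the Lipschitz constants, the trial points accumulate exactly at the global minimizers [2, Proposition 6]. Moreover, every neighborhood of a global minimizer is reached in finite time [2, Proposition 8], so that a local solver can finish the work. No bound is given on this time. We ask how small it can be for an algorithm which keeps the first property.

Accumulation points of partition methods are studied in [12], and Stephens and Baritompa [13] showed that convergence to global minimizers alone requires global information. These results are qualitative. Evaluation bounds are known for bound constrained Lipschitz problems [1, 9] and for constrained problems with a feasibility tolerance [16], but they impose nothing on accumulation points. Zhang et al. [17] showed that zero-respecting first-order methods cannot approximate the optimal value of a convex simple bilevel problem at a uniform rate. Our task is easier than theirs, since a good point need not be recognized, and a grid solves it at a uniform rate. Finally, topological arguments are used in [5] to obtain valid upper bounds under equality constraints, and Franek and Krčál [4] related robust solvability of equations to the extension of maps into spheres. Both works use the individual constraint functions. To our knowledge, neither the cost of localization nor the cost of replacing the constraints by $w$ in this task has been determined.

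Let $\rho$ be the radius of the neighborhood to be reached, and let $\sigma\ge 1$ be such that $f+\sigma w$ is nowhere below the optimal value. For small $\rho$ we prove that

(i) the algorithm of [2, Proposition 6] has worst-case cost of order $(\sigma/\rho)^n$;

(ii) the best order for a localizing algorithm is $\rho^{-n}+\sigma^e$, with $e$ given by the following table.

| Localization required on | only $f,w$ observed | $f,g,h$ observed |
|---|---|---|
| all problems | $n$ | $n$ |
| stable problems (Definition 1) | $d(n,m)$ | $0$ |

Here $d(n,0)=0$ and, for $m\ge1$,

$$d(n,m)=\max\{j\le n:\ \text{some continuous map } S^{j-1}\to S^{m-1}\text{ is not null-homotopic}\}. \tag{2}$$

The lower bounds allow randomization, and their constants depend on the algorithm. The upper bounds are deterministic. Only evaluations are counted.

The identity map shows that $m\le d(n,m)\le n$. Connectedness gives $d(n,1)=1$, and $\pi_k(S^1)=0$ for $k\ge2$ gives $d(n,2)=2$. Since $\pi_k(S^2)\ne0$ for all $k\ge2$ [7] and $\pi_k(S^3)\cong\pi_k(S^2)$ for $k\ge3$ [6], we have $d(n,3)=d(n,4)=n$. The exponent is not monotone in $m$: from $\pi_{10}(S^7)\ne0$ and $\pi_{11}(S^7)=\pi_{12}(S^7)=0$ [14] we get $d(13,8)=11$, while $d(13,3)=13$.

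In Section 2 we define the model and prove (i). In Section 3 we prove the lower bounds in (ii), and in Section 4 we attain them. Section 5 contains some conclusions.

We end this section with some notation. Norms are Euclidean, and $\mathcal B(x,\rho)$ is a closed ball. The integers $n,p,m$ are fixed, and $\mathcal P$ is the class of feasible problems (1). For $P\in\mathcal P$ we denote by $\mathcal F$, $f^*$ and $X^*$ the feasible set, the optimal value and the set of global minimizers. With $K=(-\infty,0]^p\times\{0\}^m$ we have $w(x)=\operatorname{dist}(\varphi(x),K)$, so $w$ is 1-Lipschitz. We set

$$\mathcal P_\sigma=\{P\in\mathcal P:\ f(x)+\sigma w(x)\ge f^*\ \text{ for all }x\in\mathcal D\}.$$

Throughout, $\sigma\ge1$ and $0<\rho\le1/8$.

## 2 Localizing algorithms and hitting times

An algorithm produces an infinite sequence of trial points $z^1,z^2,\ldots$ in $\mathcal D$, with repetitions allowed. Each point depends on the previous answers and possibly on a random seed. In the randomized case we assume that the trial points are random variables on every problem. The algorithm is not told $\rho$ or $\sigma$. It is *aggregate* if the answer at $z$ is $(f(z),w(z))$, and *componentwise* if the answer is $(f(z),g(z),h(z))$. An aggregate algorithm is a special case of a componentwise one.

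**Definition 1** *A problem $P\in\mathcal P$ is* stable *if for every $\gamma>0$ there is $\tau>0$ with the following property. For every continuous $\tilde\varphi$ with $\|\tilde\varphi-\varphi\|\le\tau$ on $\mathcal D$, some $x\in\mathcal D$ satisfies $\tilde\varphi(x)\in K$ and $f(x)\le f^*+\gamma$.*

**Definition 2** *Let $0\le\beta<1$. An algorithm is* $\beta$-localizing *on a class of problems if, for every problem in the class and every open set $V\supseteq X^*$, almost surely*

$$\#\{i\le N:\ z^i\notin V\}=O(N^\beta).$$

*The implied constant may depend on the problem, on $V$ and on the run. For $\beta=0$ we say* localizing*; this means that, almost surely, all accumulation points lie in $X^*$.*

**Definition 3** *The* hitting time *$T(\rho,\sigma)$ of an algorithm is the least $N$ such that, for all $P\in\mathcal P_\sigma$ and $x^*\in X^*$, one of $z^1,\dots,z^N$ lies in $\mathcal B(x^*,\rho)$ with probability at least $1/2$. It is $\infty$ if there is no such $N$.*

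We call a problem *regular* if its data are $C^\infty$ and it has a unique global minimizer $x^*$, interior to $\mathcal D$, at which

$$g(x^*)<0,\qquad \operatorname{rank}\nabla h(x^*)=m,\qquad \nabla f(x^*)=0,\qquad\nabla^2f(x^*)\succ0.$$

Restricting Definition 3 to regular problems gives a quantity $T_{\rm reg}\le T$. We prove lower bounds for $T_{\rm reg}$ and upper bounds for $T$.

All our examples have the same form. Fix $C^\infty$ functions $a,b:\mathbb R\to[0,1]$ such that

$$a=0\text{ on }(-\infty,\tfrac12],\quad a=1\text{ on }[\tfrac35,\infty),\quad b=1\text{ on }(-\infty,\tfrac35],\quad b=0\text{ on }[\tfrac23,\infty).$$

In any dimension, let $\chi$ be a $C^\infty$ function with values in $[0,1]$, supported in the open unit ball and equal to $1$ on $\mathcal B(0,1/2)$. Let

$$A=\{x\in\mathcal D:\ x_1\ge2/3\}.$$

Given $\gamma>0$ and a function $v\ge0$ vanishing on $A$, let $P(\gamma,v)$ be the problem with $f(x)=\gamma a(x_1)$ and the following constraints:

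- if $m\ge1$, then $g=(-1,\dots,-1)$ and $h=(v,0,\dots,0)$;
- if $m=0$, then $g=(v,-1,\dots,-1)$.

In both cases $w=v$. The next result is a form of the classical hidden bump argument [9].

**Proposition 1** *There is $c_0>0$, depending only on $n$, with the following property. Let $v$ be $C^\infty$, let $v$ and $\gamma a$ be $\frac12$-Lipschitz, and let $v\ge\gamma/\sigma$ on $\{x_1\le3/5\}$. Suppose that an algorithm has $N=T_{\rm reg}(\rho,\sigma)<\infty$. Then, with probability at least $1/3$, at least $c_0\rho^{-n}$ of its first $N$ trial points on $P(\gamma,v)$ lie in $A$.*

*In particular, every algorithm has $T_{\rm reg}(\rho,\sigma)\ge c_0\rho^{-n}$.*

**Proof.** In $P(\gamma,v)$ we have $f=\gamma$ on $\mathcal F$ and $f+\sigma w\ge\gamma$ on $\mathcal D$. For a suitable $c_0$, the set $A$ contains $M\ge4c_0\rho^{-n}$ disjoint balls of radius $\rho$. Let $\mathcal B(\bar x,\rho)$ be one of them, and put $\xi=(x-\bar x)/\rho$. For a small $t>0$, subtract $t\chi(\xi)(1-\|\xi\|^2)$ from $f$. If $m\ge1$, add $t\chi(\xi)(\xi_1,\dots,\xi_m)$ to $h$. If $m=0$, subtract $t\chi(\xi)$ from $g_1$.

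The new problem is regular, with minimizer $\bar x$ and optimal value $\gamma-t$, and it belongs to $\mathcal P_\sigma$. With the same seed, the runs on the two problems coincide up to and including the first trial point in the ball. Hence, on $P(\gamma,v)$, each of the $M$ balls is visited within $N$ evaluations with probability at least $1/2$.

The number $H$ of visited balls therefore satisfies

$$\frac M2\le \mathbb E H\le \frac M4+\frac{3M}4\Pr\Big(H\ge \frac M4\Big),$$

which proves the first assertion. For the second, take $v=\gamma b(x_1)$ with $\gamma$ small. $\square$

### 2.1 The two-level DIRECT-type algorithm

Consider the algorithm of [2, Proposition 6], with parameters $\bar L>1$ and $\varepsilon,\eta>0$ and without local searches. Its trial points are the centroids $x^i$ of the boxes, and we write $r_i$ for half the diagonal of box $i$. We assume that the order in which the sides of a box are trisected is determined by the values of $f$ and $w$ at centroids, as in [2, Section 5].

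At iteration $k$ the first level retains a set $J_k$ of boxes. The second level compares the members of $J_k$ with one another and selects at least one of them. We need three consequences of [2, Definitions 2 and 3].

- **(R1)** If $w(x^i)\le\bar Lr_i$, then $i\in J_k$.
- **(R2)** Each selected box minimizes $f(x^i)-Lr_i$ over $J_k$ for some $L\in(0,\bar L]$.
- **(R3)** A selected box with $\bar Lr_i<\varepsilon\eta$ has $w(x^i)\le\bar Lr_i$ and satisfies (R2) with $L=\bar L$.

The first two are immediate. For (R3), alternative i) of either definition implies $\bar Lr_i\ge\varepsilon\eta$, so alternative ii) holds at both levels. At the first level, comparison with a box containing a feasible point then gives $w(x^i)-\bar Lr_i\le0$.

Every box is a product of triadic intervals whose lengths differ by a factor of at most 3. Hence, for $R\le 1$, only $O(R^{-n})$ boxes with $r_i\ge R$ can ever occur. Dividing a box produces at most $2n$ trial points, all in its interior.

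**Proposition 2** *There are $c,C,\rho_0>0$, depending only on $n,\bar L,\varepsilon,\eta$, such that this algorithm satisfies*

$$c(\sigma/\rho)^n\le T_{\rm reg}(\rho,\sigma)\le T(\rho,\sigma)\le C(\sigma/\rho)^n\qquad\text{for all }\rho\le\rho_0,\ \sigma\ge1.$$

**Proof.** *Upper bound.* Let $P\in\mathcal P_\sigma$ and $x^*\in X^*$. Consider an iteration which starts with no centroid in $\mathcal B(x^*,\rho)$. A box $j$ containing $x^*$ has $r_j>\rho$ and belongs to $J_k$ by (R1). If a selected box $i$ has $\bar Lr_i<\varepsilon\eta$, then (R3) and $f\ge f^*-\sigma w$ give

$$f^*-(1+\sigma)\bar Lr_i\le f(x^i)-\bar Lr_i\le f(x^j)-\bar Lr_j\le f^*-(\bar L-1)\rho.$$

Thus every box divided in such an iteration has $r_i\ge c'\rho/\sigma$ for a constant $c'>0$. There are $O((\sigma/\rho)^n)$ such boxes.

*Lower bound.* Put $\gamma=\Lambda\rho$ and $\delta=\gamma/\sigma$, where the constant $\Lambda$ is chosen below. For small $\rho$, Proposition 1 applies to $P(\gamma,\delta b(x_1))$. Suppose that $N=T_{\rm reg}(\rho,\sigma)\le(2\delta)^{-n}/3$, and consider an iteration on this problem which starts with at most $N$ boxes.

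The boxes whose centroid has first coordinate at most $1/2$ cover $\{x_1\le1/3\}$. One of them, say $j$, has volume at least $1/(3N)$, and hence $r_j\ge\frac12(3N)^{-1/n}\ge\delta$. It has $f(x^j)=0$ and $w(x^j)=\delta$, so $j\in J_k$.

By (R2), a selected box $i$ contained in $A$ satisfies $\gamma-Lr_i\le0$, so $r_i\ge\gamma/\bar L$. Any other box whose interior meets $A$ has first side $[0,1]$, so $r_i\ge1/2$. Consequently, at most $C'\gamma^{-n}=C'\Lambda^{-n}\rho^{-n}$ of the first $N$ trial points lie in $A$, where $C'$ depends only on $n$ and $\bar L$. Choosing $\Lambda$ with $C'\Lambda^{-n}<c_0$ contradicts Proposition 1. Hence $N>(2\Lambda)^{-n}(\sigma/\rho)^n/3$. $\square$

## 3 Lower bounds for general algorithms

Consider a region where $f$ is low and $w$ equals $1/\sigma$. An algorithm with a small hitting time must search $A$ before it can tell whether this region hides a feasible point. By nesting such regions, we make this happen infinitely often on a single problem in which the hidden point exists. Passing from finite adversary arguments to a single instance is a familiar device in the asymptotic setting of information-based complexity [15].

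For aggregate algorithms there is a further step. The resulting function $w$ is also the norm of a constraint map whose zero survives all small perturbations.

**Proposition 3** *Let $0\le\beta<1$, and consider a possibly randomized algorithm in one of the following cases:*

*i) it is componentwise and $\beta$-localizing on the problems in $\mathcal P$ with $C^1$ data, and $d=n$;*

*ii) it is aggregate and $\beta$-localizing on the stable problems with $C^1$ data, $m\ge1$, and $d=d(n,m)$.*

*Then there are $c,\rho_0>0$, depending on the algorithm, such that for all $\rho\le\rho_0$ and $\sigma\ge1$,*

$$T_{\rm reg}(\rho,\sigma)\ge\begin{cases}c\,(\rho^{-n}+\sigma^d)&\text{if }\beta=0,\\ c\,\big(\rho^{-n}+\min\{\sigma^d,\rho^{-n/\beta}\}\big)&\text{if }\beta>0.\end{cases} \tag{3}$$

**Proof.** We show that there is $\zeta>0$ such that every pair $(\rho,\sigma)$ satisfies

$$T_{\rm reg}(\rho,\sigma)\ge\zeta\sigma^d\qquad\text{or}\qquad T_{\rm reg}(\rho,\sigma)^\beta\ge\zeta\rho^{-n}. \tag{4}$$

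Together with Proposition 1 this gives (3), since for $\beta=0$ the second alternative fails when $\rho^n<\zeta$. Assume, by contradiction, that for every $\zeta>0$ some pair violates both inequalities.

*The nested construction.* Write $y=(x_1,\dots,x_d)$, and regard functions of $y$ as functions on $\mathcal D$. Fix a small $\kappa\in(0,1)$; the conditions on $\kappa$ below do not involve the algorithm. We construct nested balls $E_k=\mathcal B(y^k,R_k)\subset\mathbb R^d$, numbers $\delta_k=\kappa2^{-k}R_k$, and nonnegative functions $v_k\in C^\infty(\mathbb R^d)$ such that

$$v_k=\delta_k\text{ on }E_k,\qquad v_k\ge\delta_k\text{ on }\{y_1\le3/5\},\qquad v_k=0\text{ on }\{y_1\ge2/3\}. \tag{5}$$

Start with $y^0=(\frac14,\dots,\frac14)$, $R_0=\frac14$ and $v_0=\delta_0b(y_1)$.

For $k\ge1$, take $\zeta_k\in(0,1/k]$ and a pair $(\rho_k,\sigma_k)$ such that $N_k=T_{\rm reg}(\rho_k,\sigma_k)$ satisfies

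$$N_k<\zeta_k\sigma_k^d,\qquad N_k^\beta<\zeta_k\rho_k^{-n}. \tag{6}$$

Put $\delta_k=1/\sigma_k$ and $R_k=2^k\delta_k/\kappa$. Then $N_kR_k^d<\zeta_k(2^k/\kappa)^d$ and $N_k\ge1$. We may therefore take $\zeta_k$ so small that $\mathcal B(y^{k-1},R_{k-1}/2)$ contains $6N_k$ disjoint balls of radius $R_k$. In particular, $R_k\le R_{k-1}/2$ and $\delta_k<\delta_{k-1}$. Define

$$v_k(y)=v_{k-1}(y)-(\delta_{k-1}-\delta_k)\,\chi\Big(\frac{y-y^{k-1}}{R_{k-1}}\Big).$$

Then (5) holds if $E_k$ is any of the $6N_k$ balls. Moreover,

$$\|\nabla v_k-\nabla v_{k-1}\|\le\kappa2^{-(k-1)}\sup\|\nabla\chi\|. \tag{7}$$

Hence $\|\nabla v_k\|\le C_1\kappa$, with $C_1$ depending only on $b$ and $\chi$. For small $\kappa$, Proposition 1 applies to $P_k=P(\kappa,v_k)$ with the pair $(\rho_k,\sigma_k)$.

Run the algorithm on $P_k$. The $y$-parts of its first $N_k$ trial points meet at most $N_k$ of the $6N_k$ balls. Choose as $E_k$ a ball which is met with probability at most $1/6$. By Proposition 1, the following event $\Omega_k$ has probability at least $1/6$: among the first $N_k$ trial points on $P_k$, none has its $y$-part in $E_k$, and at least $c_0\rho_k^{-n}$ lie in $A$.

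By (7) and $\sum_k\delta_k<\infty$, the functions $v_k$ converge to a $C^1$ function $v\ge0$ with $\|\nabla v\|\le C_1\kappa$. We have $v=v_k$ outside $E_k$, and $v=\delta_0$ on $\partial E_0$. The balls $E_k$ shrink to a point $y^*$ interior to $E_0$. There $v(y^*)=0$, and hence $\nabla v(y^*)=0$.

*Point i).* The problem $P_\infty=P(\kappa,v)$ belongs to $\mathcal P$, has $C^1$ data and has optimal value $0$. Thus $V=\{x_1<2/3\}$ contains its global minimizers.

On $\Omega_k$, the first $N_k$ trial points on $P_\infty$ are those on $P_k$. By (6), at least $c_0kN_k^\beta$ of them lie outside $V$. Infinitely many of the events $\Omega_k$ occur with probability at least $\limsup_k\Pr(\Omega_k)\ge1/6$. This contradicts Definition 2.

*Point ii).* By (2) and smooth approximation, there is a smooth map $u:S^{d-1}\to S^{m-1}$ which is not null-homotopic. We fix it before choosing $\kappa$. Let $\hat P$ be obtained from $P(\kappa,v)$ by replacing its equality constraints with

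$$\hat h(x)=v(y)\,u\Big(\frac{y-y^*}{\|y-y^*\|}\Big)\quad\text{if }y\ne y^*,\qquad\hat h(x)=0\quad\text{if }y=y^*.$$

For $y\ne y^*$, and with a constant $C_u$ depending only on $u$,

$$\|\nabla\hat h(x)\|\le\|\nabla v(y)\|+C_u\frac{v(y)}{\|y-y^*\|}.$$

The right-hand side is at most $(1+C_u)C_1\kappa$, and it tends to $0$ as $y\to y^*$. Also $\|\hat h(x)\|=o(\|y-y^*\|)$. Thus $\hat h$ is $C^1$, and it is 1-Lipschitz for small $\kappa$. So $\hat P\in\mathcal P$, with optimal value $0$.

We check that $\hat P$ is stable. Fix the last $n-d$ coordinates and identify $E_0$ with a disc in $\mathcal D$, on which $f=0$. Let $(\tilde g,\tilde h)$ be a continuous perturbation of the constraints of size at most $\delta_0/2$. Then $\tilde g<0$. On $\partial E_0$ we have $\|\hat h\|=\delta_0$, so $\tilde h/\|\tilde h\|$ is homotopic there to $\hat h/\|\hat h\|$. The latter map is the composition of $u$ with a homeomorphism $\partial E_0\to S^{d-1}$, and is not null-homotopic. Therefore $\tilde h$ has a zero in $E_0$, which proves stability.

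Finally, the feasibility measure of $\hat P$ is $v$. An aggregate algorithm receives the same answers on $\hat P$ as on $P_k$ whenever $y\notin E_k$. The contradiction follows as in point i). $\square$

The radius $\rho_0$ must depend on the algorithm, because any finite grid can be evaluated first without affecting localization. Letting $\sigma\to\infty$ in (3) shows that, for an algorithm localizing on $\mathcal P$, the time in [2, Proposition 8] admits no bound in terms of the radius and the Lipschitz constants alone.

## 4 Exploiting the faces of the partition

We now attain the lower bounds. The *triadic subcubes of depth $t$* of a cube $G$ are those obtained by cutting each side of $G$ into $3^t$ equal parts. A cube $Q$, of any dimension, has center $x^Q$ and half-diagonal $r_Q$. We first show that a stable problem has nearly optimal feasible points on faces of dimension $d(n,m)$.

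**Definition 4** *A problem is* $d$-accessible *if, for every $\gamma>0$, there is a triadic subcube $Q$ of $\mathcal D$ such that $f\le f^*+\gamma$ on $Q$ and some $d$-dimensional face of $Q$ contains a feasible point.*

Every problem in $\mathcal P$ is $n$-accessible. The next proof uses the standard cell-by-cell extension argument [6], in the spirit of [4].

**Proposition 4** *If $m\ge1$, every stable problem is $d(n,m)$-accessible.*

**Proof.** Put $d=d(n,m)$. Suppose that Definition 4 fails with $2\gamma$ in place of $\gamma$. Let $\tau$ correspond to $\gamma$ in Definition 1, and choose $s\in(0,\gamma]$ with $s\sqrt{p+4}\le\tau$. Put

$$Y=\{x\in\mathcal D:\ f(x)\le f^*+\gamma,\ \ g_i(x)\le-s\text{ for all }i\}.$$

Take a triadic grid whose cubes have diameter at most $s$, and let $\mathcal K$ be the union of the cubes meeting $Y$. On $\mathcal K$ we have $g\le0$ and $f\le f^*+2\gamma$. Hence $h$ has no zero on the faces of these cubes of dimension at most $d$.

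We define a continuous map $\tilde h:\mathcal K\to\mathbb R^m\setminus\{0\}$ on the faces, in order of increasing dimension. On faces where $h$ has no zero, we put $\tilde h=h$. On the other faces, $\tilde h$ will take values in $B_s=\{\xi\in\mathbb R^m:0<\|\xi\|\le s\}$.

Let $G$ be a face on which $h$ has a zero, and let $j$ be its dimension. Then $j>d$ and $\|h\|\le s$ on $G$. By induction, $\tilde h$ maps the relative boundary of $G$ into $B_s$, which is homotopy equivalent to $S^{m-1}$. By (2), this map is null-homotopic. It therefore extends to a continuous map $G\to B_s$.

We obtain $\|\tilde h-h\|\le2s$ on $\mathcal K$. By the Tietze theorem, followed by projection onto a ball, $\tilde h-h$ extends to $\mathcal D$ with the same bound. (If $\mathcal K$ is empty, take $\tilde h=h$.) Put $\tilde g=g+(s,\dots,s)$. Then $(\tilde g,\tilde h)$ is within $\tau$ of $\varphi$. A point satisfying these perturbed constraints and $f\le f^*+\gamma$ would be a zero of $\tilde h$ in $Y\subseteq\mathcal K$. There is no such zero, which contradicts stability. $\square$

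A *search* on a cube $G$ maintains a partition of $G$ into triadic subcubes, called *leaves*. It starts by evaluating $x^G$, with $G$ as its only leaf. As in [2], selection has two levels. A cube $Q$ is *admissible* if $w(x^Q)\le r_Q$. It is *eligible* for a threshold $U$ if it is admissible and

$$f(x^Q)-2r_Q\le U.$$

A *move* takes a largest eligible leaf, trisects all its sides, and evaluates the centers of all the resulting cubes. It does nothing if no leaf is eligible. Largest-first subdivision with a cut-off test is classical in interval methods [11].

By the Lipschitz bounds,

$$x\in Q\cap\mathcal F\quad\Longrightarrow\quad Q\text{ is admissible and }\ f(x^Q)-2r_Q\le f(x)-r_Q. \tag{8}$$

**Proposition 5** *Consider a search on a cube $G$ of dimension $d\ge1$, in any state it can reach. Let $a_t$ be the number of admissible triadic subcubes of $G$ of depth less than $t$.*

*i) After at least $a_t$ consecutive moves with the same threshold, no eligible leaf has depth less than $t$.*

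*ii) Suppose that $G\cap\mathcal F\ne\emptyset$. There is a sequence $\epsilon_M\to0$, depending only on $G$ and $w$, with the following property. After $M$ consecutive moves with a threshold $U\ge\max_Gf$, some evaluated point $z\in G$ has $w(z)\le\epsilon_MM^{-1/d}$.*

**Proof.** *Point i).* The least depth of an eligible leaf cannot decrease during these moves. If it is less than $t$ at the end, each move has divided a different admissible cube of depth less than $t$, and one more such cube remains. This contradicts the definition of $a_t$.

*Point ii).* Put $Z=G\cap\mathcal F$. Let $\omega_t$ be the least value of $w(x^Q)$ over the subcubes $Q$ of depth $t$ which meet $Z$. Then $\omega_t=O(3^{-t})$ and $t\le a_t=O(3^{td})$. We claim that

$$a_{t+1}\,\omega_t^d\to0. \tag{9}$$

Suppose first that $Z$ has zero $d$-dimensional measure. The admissible cubes of depth $t$ lie in $\{x\in G:w(x)\le2\cdot3^{-t}r_G\}$, and the measure of this set tends to $0$. Hence their number is $o(3^{td})$. Summing over depths gives $a_{t+1}=o(3^{td})$.

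Otherwise $Z$ has a Lebesgue density point. Let $Q_t$ be a subcube of depth $t$ containing it. The fraction of $Q_t$ outside $Z$ tends to $0$, so $\operatorname{dist}(x^{Q_t},Z)=o(3^{-t})$. Hence $\omega_t=o(3^{-t})$. This proves (9) in both cases.

Now choose $t$ with $a_t\le M<a_{t+1}$, so that $t\to\infty$ as $M\to\infty$. By (8) and point i), after the $M$ moves every leaf meeting $Z$ has depth at least $t$. Thus the centers of all subcubes of depth $t$ meeting $Z$ have been evaluated. One of them has $w=\omega_t$, and $M\omega_t^d\to0$ by (9). $\square$

With equality constraints, no feasible trial point need ever be found. We therefore take the threshold from a penalty function with an increasing weight. Exact penalties with updated parameters have been used in global optimization in [3, 10]. Here the growth of the weight is matched to Proposition 5 ii).

> **Algorithm FACE($d$)**, for $1\le d\le n$
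>
> **Step 0:** Start the *main search* on $\mathcal D$. Let the list of *auxiliary searches* be empty, and set $k=1$.
>
> **Step 1:** Set $\mu_k=2^{k/d}$. Let $U_k$ be the least value of $f+\mu_kw$ over the trial points evaluated so far.
>
> **Step 2:** Make $2^k$ moves of the main search with threshold $U_k$. Whenever a cube is divided, start an auxiliary search on each of its $d$-dimensional faces, and append these searches to the list.
>
> **Step 3:** For $j=1,\dots,k$, make $2^{k-j}$ moves with threshold $U_k$ in the $j$-th auxiliary search, if it exists.
>
> **Step 4:** Set $k=k+1$ and go to Step 1.

This algorithm is deterministic and aggregate. The next proposition collects the properties which do not depend on the formula for $U_k$.

**Proposition 6** *Run the scheme on $P\in\mathcal P$ with any thresholds satisfying $\liminf_kU_k\ge f^*$, with or without the auxiliary searches. Then*

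*i) the sequence of trial points is infinite, and every point of $X^*$ is an accumulation point;*

*ii) every accumulation point $\bar x$ is feasible and satisfies $f(\bar x)\le\limsup_kU_k$;*

*iii) if $M\ge1$ and $U_k\ge f^*$ whenever $2^k\ge M$, then each ball $\mathcal B(x^*,\rho)$ with $x^*\in X^*$ is reached within $C(\rho^{-n}+M)$ evaluations, where $C$ depends only on $n$.*

**Proof.** *Point i).* Fix $x^*\in X^*$ and $t$. By (8), for all large $k$ every triadic subcube of $\mathcal D$ of depth less than $t$ containing $x^*$ is eligible. By Proposition 5 i), the leaves of the main search containing $x^*$ eventually have depth at least $t$. So arbitrarily small cubes containing $x^*$ are divided, and each division produces trial points in the divided cube.

*Point ii).* Fix $r>0$. The main search divides finitely many cubes with $r_Q\ge r$. Hence finitely many auxiliary searches start on faces of half-diagonal at least $r$, and each of them divides finitely many cubes with $r_Q\ge r$. Thus the sizes of the divided cubes tend to $0$ along the run.

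Every trial point $z$, except the first, lies in the cube $Q$ whose division produced it. If that division occurs at iteration $k$, then

$$w(z)\le2r_Q,\qquad f(z)\le U_k+3r_Q.$$

The assertion follows by taking limits.

*Point iii).* Iteration $k$ makes at most $2^{k+1}$ moves. Each costs at most $2\cdot3^n$ evaluations, including the centers of new faces. Thus the first $k$ iterations cost $O(2^k)$ evaluations.

Let $t$ be the least depth at which the subcubes of $\mathcal D$ have half-diagonal at most $\rho$. For the main search, $a_t\le3^{tn}=O(\rho^{-n})$. Take the first $k$ with $2^k\ge\max\{M,3^{tn}\}$. By (8) and Proposition 5 i), after iteration $k$ every leaf of the main search containing $x^*$ has depth at least $t$. Its center lies in $\mathcal B(x^*,\rho)$. $\square$

**Proposition 7** *Algorithm FACE($d$) satisfies*

$$T(\rho,\sigma)\le C(\rho^{-n}+\sigma^d),$$

*where $C$ depends only on $n$. On every $d$-accessible problem, its set of accumulation points is exactly $X^*$.*

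*In particular, FACE($n$) is localizing on $\mathcal P$. If $m\ge1$, then FACE($d(n,m)$) is localizing on the stable problems.*

**Proof.** By compactness and continuity,

$$\min_{\mathcal D}(f+\mu w)\to f^*\qquad\text{as }\mu\to\infty. \tag{10}$$

Hence $\liminf_kU_k\ge f^*$ on every problem. If $P\in\mathcal P_\sigma$ and $2^k\ge\sigma^d$, then $\mu_k\ge\sigma$ and $U_k\ge f^*$. Proposition 6 iii) gives the bound on $T$.

It remains to prove that $\limsup_kU_k\le f^*$ on a $d$-accessible problem. Since $\mu_{k+1}\le2\mu_k$, we have

$$f+\mu_{k+1}w\le3(f+\mu_kw)-2\big(f+\tfrac12\mu_kw\big).$$

Evaluating at a point attaining $U_k$ and using (10), we obtain

$$U_{k+1}-f^*\le3(U_k-f^*)+o(1). \tag{11}$$

Fix $\gamma>0$, and call $k$ *high* if $U_k>f^*+\gamma$. We show that $\limsup_kU_k\le f^*+3\gamma$. This is clear if finitely many indices are high, so assume that infinitely many are.

Let $Q$ and its face $G$ be given by Definition 4. By (8), $Q$ and all its ancestors are eligible at every high iteration. By Proposition 5 i), the main search eventually divides $Q$. A search on $G$ then enters the list, in some fixed position $j$.

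At every sufficiently large high iteration $k$, this search makes $M=2^{k-j}$ moves with a threshold above $\max_Gf$. Proposition 5 ii) gives

$$U_{k+1}\le f^*+\gamma+2^{(k+1)/d}\epsilon_MM^{-1/d}=f^*+\gamma+2^{(j+1)/d}\epsilon_M=f^*+\gamma+o(1).$$

If $k$ is not high, (11) gives $U_{k+1}\le f^*+3\gamma+o(1)$. This proves the claim. Since $\gamma$ is arbitrary, points i) and ii) of Proposition 6 complete the proof. $\square$

The bound (3) is also attained for $0<\beta<1$. List the centers of all triadic subcubes of $\mathcal D$ by increasing depth. Insert the $i$-th center after trial point number $\lceil i^{1/\beta}\rceil$ of FACE($d$), without using its answer. At most $N^\beta$ of the first $N$ points are inserted ones, so the new algorithm is $\beta$-localizing wherever FACE($d$) is localizing. The indices of the original points at most double, and the first $O(\rho^{-n})$ inserted points come within $\rho$ of every point of $\mathcal D$. Hence the hitting time is $O(\min\{\rho^{-n}+\sigma^d,\rho^{-n/\beta}\})$, which matches (3).

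### 4.1 Exploiting valid upper bounds

In the remaining cases of the table, the observations provide valid upper bounds converging to $f^*$. For inequalities this is the usual incumbent argument. For equalities it is an information-theoretic counterpart of the constructions in [4, 5], and we make no claim about the arithmetic cost of the threshold.

**Proposition 8** *There is a deterministic componentwise algorithm whose accumulation set is $X^*$ on every stable problem and which satisfies $T(\rho,\sigma)\le C\rho^{-n}$ for all $\sigma$, where $C$ depends only on $n$. If $m=0$, there is an aggregate algorithm with the same properties.*

**Proof.** We use only the main search, with nonincreasing thresholds $U_k\ge f^*$ defined below. By Proposition 6, it suffices to show that $U_k\to f^*$ on stable problems. In each case suppose instead that $U_k>f^*+2\gamma$ for all $k$ and some $\gamma>0$. Let $\tau\le\gamma$ be as in Definition 1.

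*Aggregate case, $m=0$.* Let $U_k$ be the least value of $f$ at the previous trial points with $w=0$, or $+\infty$ if there are none. Stability, applied to a small increase of all components of $g$, gives a point $x$ with $g(x)<0$ and $f(x)\le f^*+\gamma$. By (8) and Proposition 5 i), the leaves containing $x$ shrink to $x$. Eventually their centers are feasible and have value at most $f^*+2\gamma$, a contradiction.

*Componentwise case.* Let $U_k$ be the supremum of the optimal values of all problems in $\mathcal P$ consistent with the answers received before iteration $k$. By Proposition 5 i), after some iteration $k$ every eligible leaf has $2r_Q\le\tau$. Let $(f',\varphi')$ be any problem in $\mathcal P$ consistent with the answers at that time. Define the continuous map

$$\tilde\varphi=\varphi+\frac{\tau}{\max\{\tau,\|\varphi'-\varphi\|\}}\,(\varphi'-\varphi),$$

where the norm is taken pointwise. It is within $\tau$ of $\varphi$. Hence there is $x$ with $\tilde\varphi(x)\in K$ and $f(x)\le f^*+\gamma$.

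Let $Q$ be a leaf containing $x$. Both $\varphi(x)$ and $\varphi'(x)$ lie within $r_Q$ of $\varphi(x^Q)=\varphi'(x^Q)$, and so does their convex combination $\tilde\varphi(x)$. Thus $w(x^Q)\le r_Q$. Also $f(x^Q)-2r_Q\le f(x)<U_k$. So $Q$ is eligible, and $2r_Q\le\tau$.

It follows that $\|\varphi'(x)-\varphi(x)\|\le\tau$, and therefore $\varphi'(x)=\tilde\varphi(x)\in K$. Moreover, $f'(x)\le f(x)+2r_Q\le f^*+2\gamma$. Every consistent problem thus has optimal value at most $f^*+2\gamma$. This gives $U_{k+1}\le f^*+2\gamma$, a contradiction. $\square$

Propositions 1, 3, 7 and 8 together prove all four entries of the table in Section 1.

## 5 Conclusions

We have determined how far the hitting property of the two-level algorithm of [2] can be improved while its trial points still accumulate only at global minimizers. The worst-case order $(\sigma/\rho)^n$ can be reduced to $\rho^{-n}+\sigma^n$, using the same information, and no further. When localization is required only on stable problems, the dependence on $\sigma$ is caused entirely by merging the equality constraints into one feasibility measure. Its exponent is then determined by the homotopy groups of $S^{m-1}$.

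Two questions remain open. First, the problems on which our lower bounds invoke localization are $C^1$, and the gradients of their active constraints vanish at the solutions. We have not determined the optimal order when localization is required only under higher smoothness or a constraint qualification. Second, our constants are exponential in $n$, and we have not tested numerically whether searches on low-dimensional faces help in practice.

## References

[1] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[2] G. Di Pillo, G. Liuzzi, S. Lucidi, V. Piccialli, and F. Rinaldi. A DIRECT-type approach for derivative-free constrained global optimization. *Computational Optimization and Applications*, 65:361–397, 2016.

[3] G. Di Pillo, S. Lucidi, and F. Rinaldi. An approach to constrained global optimization based on exact penalty functions. *Journal of Global Optimization*, 54:251–260, 2012.

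[4] P. Franek and M. Krčál. Robust satisfiability of systems of equations. *Journal of the ACM*, 62(4), 2015.

[5] C. Füllner, P. Kirst, and O. Stein. Convergent upper bounds in global minimization with nonlinear equality constraints. *Mathematical Programming*, 187:617–651, 2021.

[6] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[7] S.O. Ivanov, R. Mikhailov, and J. Wu. On nontriviality of certain homotopy groups of spheres. *Homology, Homotopy and Applications*, 18(2):337–344, 2016.

[8] D.R. Jones, C.D. Perttunen, and B.E. Stuckman. Lipschitzian optimization without the Lipschitz constant. *Journal of Optimization Theory and Applications*, 79:157–181, 1993.

[9] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] G. Di Pillo, S. Lucidi, and F. Rinaldi. A derivative-free algorithm for constrained global optimization based on exact penalty functions. *Journal of Optimization Theory and Applications*, 164:862–882, 2015.

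[11] H. Ratschek and J. Rokne. *New Computer Methods for Global Optimization*. Ellis Horwood, 1988.

[12] Y.D. Sergeyev. On convergence of "divide the best" global optimization algorithms. *Optimization*, 44:303–325, 1998.

[13] C.P. Stephens and W. Baritompa. Global optimization requires global information. *Journal of Optimization Theory and Applications*, 96:575–588, 1998.

[14] H. Toda. *Composition Methods in Homotopy Groups of Spheres*. Princeton University Press, 1962.

[15] J.F. Traub, G.W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[16] A.P. Vinod, A. Israel, and U. Topcu. Constrained, global optimization of functions with Lipschitz continuous gradients. arXiv:2011.08997, 2020.

[17] H. Zhang, L. Chen, J. Xu, and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530, 2024.
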